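# Weighted quadratic errors of kernel density estimators on mixing random fields: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of the marginal density of an $\mathbb R^d$-valued random field on $\mathbb Z^N$, when its mean squared error is integrated against an arbitrary probability measure $\mu$. The two-point strong mixing coefficients are $O(k^{-r})$ with $r>N$, and the joint densities satisfy an $L^p$ ($p>2$) or Hölder-type bound. We show that the integrated variance is at most a multiple of $(1+\Xi_\mu(h))/(\hat{\mathbf n}h^d)$, where $\hat{\mathbf n}$ is the sample size, $h$ is the bandwidth, and $\Xi_\mu(h)$ is an explicit Lorentz norm of the $\mu$-masses of cubes of side about $h$. For a smooth density, the error has its i.i.d. expansion if $\Xi_\mu(h)\to0$, or if $\Xi_\mu$ is bounded and the coefficients are $o(k^{-r})$. Suppose in addition that $\mu$ has compact support where the density is positive, and that the kernel is bounded away from zero near the origin. Then the variance bound is attained on sufficiently large regions, and the two conditions are necessary for the i.i.d. variance asymptotics, uniformly and field by field respectively.

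*Key words:* Kernel density estimation, Random field, Mixing, Lorentz norm, Rényi dimension.
*MSC:* 62G07, 60G60

## 1 Introduction

Under weak dependence, a kernel density estimator often has the same first-order error as under independence. How weak the dependence must be depends on the loss: the known conditions for the error at one point are much stronger than those for the error over the whole space. Other losses lie between these two, such as the error along a curve or a surface, or the error with a singular weight. We treat all of them together. For background on spatial density estimation, see Tran (1990) and Carbon, Tran and Wu (1997).

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be $\mathbb R^d$-valued random variables with a common density $f$. Stationarity is not assumed. We write $\|\cdot\|$ for the maximum norm and put

$$\alpha_k=\sup_{\|\mathbf i-\mathbf j\|\ge k}\alpha(X_{\mathbf i},X_{\mathbf j}),\qquad \alpha(U,V)=\sup_{A,B}|\mathbf P(U\in A,V\in B)-\mathbf P(U\in A)\mathbf P(V\in B)|.$$

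The field is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ points. Limits are taken along any sequence of multi-indices with $\min_kn_k\to\infty$. For a Borel probability measure $\mu$ on $\mathbb R^d$, the estimator and its risk are

$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}h_{\mathbf n}^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}{h_{\mathbf n}}\Big),\qquad \mathcal R_{\mathbf n}=\int\mathbf E(f_{\mathbf n}(x)-f(x))^2\,\mu(\mathrm dx).$$

Biau (2002), extending Bosq (1995), obtained the i.i.d. expansion at a point when $\alpha_k=O(k^{-r})$ in two cases. The first is $r>2N(p-1)/(p-2)$, with an $L^p$ bound on the joint densities. The second is $r>N(2d+1)/(d+1)$, with a Lipschitz bound. Hypotheses of this type remain in use (Belzile et al., 2025). For bounded joint densities, conditions at the endpoint $r=2N$ appear in the central limit theorems of Robinson (1983) and El Machkouri (2011). Johannes and Subba Rao (2007) give pointwise upper bounds for slower mixing.

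For Lebesgue measure, summable mixing coefficients already give the i.i.d. order: see Viennet (1997), Rio (2000, Chapter 1) and Dedecker and Merlevède (2017). Biau (2002) also obtained the exact constant, under summable $\beta$-mixing. We know of no earlier criterion for a general measure $\mu$.

We show that one explicit function $\Xi_\mu$ decides the question for every $r>N$. Biau's pointwise theorem is the case of a Dirac mass. Up to logarithmic factors, $\Xi_\mu$ is governed by a Rényi dimension of $\mu$ whose order depends on the mixing rate. The lower bounds concern the kernel estimator, not arbitrary estimators. We do not treat $r\le N$ or infinite measures.

Section 2 defines $\Xi_\mu$ and collects the inequalities we need. Section 3 gives the upper bounds and expansions, Section 4 the converse, and Section 5 the proofs.

## 2 Inequalities

Fix $r>N$, $p\in(2,\infty]$ and $s\in[0,1]$, and set

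$$\frac1{p'}=1-\frac1p,\quad \lambda=1-\frac Nr,\quad \sigma=s+\frac{2d}{p'},\quad \frac1q=\frac\lambda{p'},\quad \frac1\kappa=1-\frac\lambda p,\quad \vartheta=1-\frac1q .$$

Then $\sigma>d$, $1\le\kappa<q$ and $p'<q<\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line. We use the Nikolskii norm

$$\|g\|_{s,p}=\|g\|_p+\sup_{z\ne0}\|z\|^{-s}\|g(\cdot+z)-g\|_p .$$

For an integer $a\ge0$, let $\mathcal D_a$ be the family of half-open dyadic cubes of side $\ell=2^{-a}$. For $Q\in\mathcal D_a$, let $Q^*$ be the concentric half-open cube of side $3\ell$. Let $\mathcal T(Q)$ be the set of Borel functions $\phi$ such that $|\phi|\le\mathbf 1_{Q^*}$ and, if $a\ge1$, $\int\phi=0$. Norms of sequences indexed by cubes are taken for the counting measure.

**Lemma 1** *Let $(U,V)$ have a density, let $g=f_{(U,V)}-f_U\otimes f_V$, and put $e(Q)=\sup_{\phi\in\mathcal T(Q)}|\mathrm{Cov}(\phi(U),\phi(V))|$ for $Q\in\mathcal D_a$. Then*

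$$\|e\|_1\le4\cdot3^d\,\alpha(U,V),\qquad \|e\|_p\le C\|g\|_{s,p}\,\ell^{\sigma}.$$

The next inequality uses the positive definiteness of covariances, and not only their sizes. When $p$ is finite, it is what produces the index $\kappa$.

**Lemma 2** *Let $(Z_{\mathbf i})$ be square integrable variables indexed by a finite subset of $\mathbb Z^N$. For all real $u,M>0$,*

$$\mathrm{Var}\sum_{\mathbf i}Z_{\mathbf i}\le3^N\Big(1+\frac Mu\Big)^N\sum_{\|\mathbf i-\mathbf j\|<u}|\mathrm{Cov}(Z_{\mathbf i},Z_{\mathbf j})|+\sum_{\|\mathbf i-\mathbf j\|>M}|\mathrm{Cov}(Z_{\mathbf i},Z_{\mathbf j})|.$$

Now rank the cubes of $\mathcal D_a$ by their $\mu$-masses $\mu_1\ge\mu_2\ge\cdots$, completing the list with zeros if necessary. Define

$$y_j=2^{j/q}\mu_{2^j},\qquad Y_a=\Big(\sum_{j\ge0}y_j^\kappa\Big)^{1/\kappa},\qquad \Xi_a=\ell^{\sigma\lambda-d}\,Y_a, \tag{1}$$

and set $\Xi_\mu(h)=\Xi_a$ for $2^{-a-1}<h\le2^{-a}$. Up to constants, $Y_a$ is the norm of $(\mu_k)$ in the Lorentz space $\ell^{q,\kappa}$ (Bergh and Löfström, 1976).

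**Lemma 3** *We have $(\sum_k\mu_k^q)^{1/q}\le Y_a\le C$. Moreover, for $0\le b\le a$,*

$$Y_b\le C2^{(a-b)d\vartheta}Y_a,\qquad 1+\Xi_b\le C2^{(a-b)d\vartheta}(1+\Xi_a).$$

## 3 Optimal rate in weighted mean squared error

We work under the following assumptions.

**(A1)** $K$ is a bounded symmetric Borel function with $\int K=1$, $\int\|u\|^2|K(u)|\,\mathrm du<\infty$ and $\sup_u\|u\|^d|K(u)|<\infty$.

**(A2)** $0<h_{\mathbf n}\le1$ and $h_{\mathbf n}\to0$.

**(A'2)** In addition, $h_{\mathbf n}\hat{\mathbf n}^{1/(d+4)}\to B\in(0,\infty)$.

**(A3)** $f$ is of class $C^2$, and is bounded together with its derivatives of orders one and two.

**(A4)** For $\mathbf i\neq\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density $f\otimes f+g_{\mathbf i\mathbf j}$, with $\|g_{\mathbf i\mathbf j}\|_{s,p}\le L$.

**(A5)** $\alpha_k\le Rk^{-r}$ for $k\ge1$.

With $s=0$, (A4) is Biau's $L^p$ condition. With $(s,p)=(1,\infty)$ it is his Lipschitz condition, because $\|g_{\mathbf i\mathbf j}\|_1\le2$ and a Lipschitz bound together give a uniform bound.

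For fixed $f$ and $L,R>0$, let $\mathcal X$ be the class of fields with marginal density $f$ that satisfy (A4) and (A5). Let $C_{\mathbf n}(x)$ be $\mathrm{Var}f_{\mathbf n}(x)$ minus its value for i.i.d. observations, and put

$$\Delta(x)=\sum_{i,j}\frac{\partial^2f}{\partial x_i\partial x_j}(x)\int u_iu_jK(u)\,\mathrm du .$$

**Theorem 4** *Assume (A1)–(A5), and let $\mu$ be any Borel probability measure.*

(i) *There is a constant $C$, depending only on $K,\|f\|_\infty,L,R,d,N,r,s,p$, such that*

$$\int\mathrm{Var}f_{\mathbf n}(x)\,\mu(\mathrm dx)\le C\,\frac{1+\Xi_\mu(h_{\mathbf n})}{\hat{\mathbf n}h_{\mathbf n}^d}.$$

(ii) *Suppose that $\Xi_\mu(h)\to0$ as $h\to0$, or that $\Xi_\mu$ is bounded and $\alpha_k=o(k^{-r})$. Then*

$$\hat{\mathbf n}h_{\mathbf n}^d\int|C_{\mathbf n}(x)|\,\mu(\mathrm dx)\to0, \tag{2}$$

*and*

$$\mathcal R_{\mathbf n}=\frac{h_{\mathbf n}^4}4\int\Delta^2\,\mathrm d\mu+\frac{\|K\|_2^2}{\hat{\mathbf n}h_{\mathbf n}^d}\int f\,\mathrm d\mu+o\Big(h_{\mathbf n}^4+\frac1{\hat{\mathbf n}h_{\mathbf n}^d}\Big).$$

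*In particular, under (A'2),*

$$\hat{\mathbf n}^{4/(d+4)}\mathcal R_{\mathbf n}\to\frac{B^4}4\int\Delta^2\,\mathrm d\mu+\frac{\|K\|_2^2}{B^d}\int f\,\mathrm d\mu. \tag{3}$$

*When $\Xi_\mu(h)\to0$, these statements hold uniformly over $\mathcal X$.*

**Example 5** (a) *Points.* For a Dirac mass, $Y_a=1$. So $\Xi_\mu$ is bounded if and only if $r\ge r_0=N\sigma/(\sigma-d)$, and it tends to zero if and only if $r>r_0$. For $s=0$, $r_0=2N(p-1)/(p-2)$. For $(s,p)=(1,\infty)$, $r_0=N(2d+1)/(d+1)$. These are Biau's two thresholds.

(b) *Curves, surfaces and regular fractals.* Suppose that $\mu(Q)\le C\ell^t$ for all $Q\in\mathcal D_a$, where $0\le t\le d$. Then $\mu_k\le\min(C\ell^t,1/k)$, so $Y_a\le C\ell^{t\vartheta}$. If $\mu$ also charges only $O(\ell^{-t})$ cubes, Lemma 3 and Hölder's inequality give $Y_a\asymp\ell^{t\vartheta}$. The threshold is then

$$r_t=N\,\frac{s+(2d-t)/p'}{s+d-(2d-t)/p}.$$

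It decreases from $r_0$ to $r_d=N$. For bounded joint densities, $r_t=N(2-t/d)$.

(c) *Singular weights.* Let $\mu$ have density proportional to $\|x\|^{-\eta}$ on the unit ball, with $0<\eta<d$. Then $\mu_k\asymp\ell^{d-\eta}k^{-\eta/d}$ for the $O(\ell^{-d})$ charged cubes. If $\eta>d/q$, then $\Xi_a\asymp\ell^{\sigma\lambda-\eta}$, and otherwise $\Xi_a\to0$. The threshold is $N\sigma/(\sigma-\eta)$. It exceeds $N$ although $\mu$ is absolutely continuous.

(d) *General compactly supported measures.* Only $O(1+a)$ of the $y_j$ are nonzero, and each is at most $(\sum\mu_k^q)^{1/q}$. Consider the lower Rényi dimension of order $q$ (Hentschel and Procaccia, 1983),

$$D_q=\liminf_{a\to\infty}\frac{\log\sum_k\mu_k^q}{(q-1)\log\ell}.$$

Then $\Xi_\mu(h)\to0$ if $\vartheta D_q>d-\sigma\lambda$, and $\Xi_\mu$ is unbounded if $\vartheta D_q<d-\sigma\lambda$.

## 4 Optimality of the criterion

The converse uses two further assumptions.

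**(A6)** The support of $\mu$ is a compact subset of $\{f>0\}$, and $K\ge K_0$ on $\{\|u\|\le u_0\}$ for some $K_0,u_0>0$.

**(A7)** $h_{\mathbf n}^\sigma\min_kn_k^r\to\infty$.

**Theorem 6** *Assume (A1)–(A3), (A6) and (A7).*

(i) *There are $c>0$ and, for each large $\mathbf n$, a strictly stationary field in $\mathcal X$ such that*

$$\hat{\mathbf n}h_{\mathbf n}^d\int C_{\mathbf n}(x)\,\mu(\mathrm dx)\ge c\,\Xi_\mu(h_{\mathbf n})-o(1).$$

(ii) *If $\limsup\Xi_\mu(h_{\mathbf n})=\infty$, there is a single strictly stationary field in $\mathcal X$, with $\alpha_k=o(k^{-r})$, such that*

$$\limsup\ \hat{\mathbf n}h_{\mathbf n}^d\int C_{\mathbf n}(x)\,\mu(\mathrm dx)=\infty .$$

*These fields satisfy the same mixing bounds for the $\beta$-coefficient between one site and all sites at distance at least $k$. When $N=1$, they also satisfy them for the $\beta$-coefficient between past and future.*

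**Corollary 7** *Assume (A1), (A3) and (A6).*

(i) *Under (A2) and (A7), for large $\mathbf n$,*

$$\sup_{\mathcal X}\int\mathrm{Var}f_{\mathbf n}(x)\,\mu(\mathrm dx)\asymp\frac{1+\Xi_\mu(h_{\mathbf n})}{\hat{\mathbf n}h_{\mathbf n}^d}.$$

(ii) *Property (2) holds uniformly over $\mathcal X$, for all regions and bandwidths satisfying (A2), if and only if $\Xi_\mu(h)\to0$. It holds for every field of $\mathcal X$ with $\alpha_k=o(k^{-r})$, for all such regions and bandwidths, if and only if $\Xi_\mu$ is bounded.*

(iii) *Take $\mathbf n=(n,\dots,n)$, $n=1,2,\dots$, and a bandwidth satisfying (A'2). Suppose that $\sigma N<(d+4)r$, which is always true for $d\le3$. Then both equivalences in* (ii) *hold for the limit (3) with these regions and bandwidths, and*

$$\sup_{\mathcal X}\mathcal R_{\mathbf n}\asymp\hat{\mathbf n}^{-4/(d+4)}\big(1+\Xi_\mu(h_{\mathbf n})\big).$$

For a Dirac mass, $\sigma N/r_0=\sigma-d\le d+1$, so (iii) applies to all $r$ near $r_0$, in every dimension. Hence neither of Biau's exponents can be lowered.

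## 5 Proofs

We use the classical bound $|\mathrm{Cov}(\phi(U),\psi(V))|\le4\alpha(U,V)\|\phi\|_\infty\|\psi\|_\infty$. For every real $M>0$, there are at most $CM^N$ lattice points with $0<\|\mathbf k\|\le M$, and $\sum_{\|\mathbf k\|>M}\|\mathbf k\|^{-r}\le CM^{N-r}$. Consequently, for $A_1,A_2>0$,

$$\sum_{\mathbf k\ne0}\min(A_1\|\mathbf k\|^{-r},A_2)\le CA_1^{1-\lambda}A_2^\lambda. \tag{4}$$

At a fixed level $a$, and for those $j$ with $y_j>0$, we write $\omega_j=(y_j/Y_a)^\kappa$ and $\xi_j=\omega_j^{1/p}$. Since $1/\kappa+\lambda/p=1$,

$$\sum_j\omega_j=1,\qquad y_j\xi_j^\lambda=Y_a\omega_j,\qquad \omega_j/\xi_j=\omega_j^{1/p'}. \tag{5}$$

### 5.1 Proofs of Lemmas 1–3

**Proof of Lemma 1** The first bound uses random signs, as Rio (2000, Chapter 1) does for projection estimators. Split $\mathcal D_a$ into $3^d$ families, in each of which the cubes $Q^*$ are disjoint. Take finitely many cubes from one family and functions $\phi_Q\in\mathcal T(Q)$. Let $\delta_Q$ be the sign of $\mathrm{Cov}(\phi_Q(U),\phi_Q(V))$. Averaging over independent symmetric signs $\epsilon_Q$ gives

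$$\sum_Q|\mathrm{Cov}(\phi_Q(U),\phi_Q(V))|=\mathbf E_\epsilon\,\mathrm{Cov}\Big(\sum_Q\epsilon_Q\phi_Q(U),\sum_Q\epsilon_Q\delta_Q\phi_Q(V)\Big)\le4\alpha(U,V),$$

because both sums are bounded by one.

For the second bound, let $S=Q^*\times Q^*$. These sets overlap at most $3^d$ times. If $a=0$, use $e(Q)\le|S|^{1/p'}\|g\|_{L^p(S)}$.

If $a\ge1$, the condition $\int\phi=0$ lets us subtract from $g$ its mean $g_S$ over $S$. Hence

$$e(Q)\le|S|^{1/p'}\|g-g_S\|_{L^p(S)}\le|S|^{1/p'-1}\int_{\|z\|\le3\ell}\|g(\cdot+z)-g\|_{L^p(S)}\,\mathrm dz .$$

Take the $\ell^p$ norm in $Q$, and use Minkowski's inequality and $|S|=(3\ell)^{2d}$. ∎

**Proof of Lemma 2** Partition the index set by a grid of half-open cubes of side $u$, and let $S_G$ be the sum over the block $G$. Call two blocks close if they contain sites at distance at most $M$. Each block is close to at most $(2M/u+3)^N$ blocks.

For close blocks, use $|\mathrm{Cov}(S_G,S_{G'})|\le\frac12(\mathrm{Var}S_G+\mathrm{Var}S_{G'})$. For the other pairs, expand the covariance. Finally, $\sum_G\mathrm{Var}S_G$ involves only pairs with $\|\mathbf i-\mathbf j\|<u$. ∎

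**Proof of Lemma 3** Grouping the ranks in $[2^j,2^{j+1})$ gives $\sum\mu_k^q\le\sum y_j^q\le Y_a^q$. Also $\mu_k\le1/k$, so $y_j\le2^{-j\vartheta}$ and $Y_a\le C$.

Put $\nu=(a-b)d$, and mark the quantities of level $b$ with a prime. The $2^j$ heaviest cubes of $\mathcal D_b$ contain $2^{j+\nu}$ cubes of $\mathcal D_a$. Thus $2^j\mu'_{2^j}\le\sum_{i\le j+\nu}2^i\mu_{2^i}$, that is,

$$y'_j\le2^{\nu\vartheta}\sum_{i\le j+\nu}2^{-(j+\nu-i)\vartheta}y_i .$$

Young's inequality gives $Y_b\le C2^{\nu\vartheta}Y_a$. If $\sigma\lambda<d$, it follows that $\Xi_b\le C2^{\nu\vartheta}\Xi_a$. If $\sigma\lambda\ge d$, then $\Xi_b\le C$. ∎

### 5.2 A bound at one scale

For $Q\in\mathcal D_a$, define

$$\Gamma(Q)=\frac1{\hat{\mathbf n}\ell^d}\sup_{\phi\in\mathcal T(Q)}\Big|\sum_{\mathbf i\ne\mathbf j\in\mathcal I_{\mathbf n}}\mathrm{Cov}(\phi(X_{\mathbf i}),\phi(X_{\mathbf j}))\Big|,\qquad \gamma_a=\sum_{Q\in\mathcal D_a}\mu(Q)\Gamma(Q).$$

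**Lemma 8** *Assume (A4), that $f$ is bounded, and that $\alpha_k\le\tau^{r/N}k^{-r}$ for $k>k_0$, where $\tau>0$ and $k_0\ge0$. Then*

$$\gamma_a\le C\big(\tau\Xi_a+\sqrt{\tau\Xi_a}+k_0^N\ell^{\sigma-d}\big),$$

*where $C$ depends only on $\|f\|_\infty,L,d,N,r,s,p$.*

**Proof** Let $e_{\mathbf i\mathbf j}$ be the sequence of Lemma 1 for the pair $(X_{\mathbf i},X_{\mathbf j})$. For $\mathbf k\neq0$, put $\bar e_{\mathbf k}=\hat{\mathbf n}^{-1}\sum e_{\mathbf i,\mathbf i+\mathbf k}$, where the sum is over those $\mathbf i$ for which both sites lie in $\mathcal I_{\mathbf n}$. Then

$$\|\bar e_{\mathbf k}\|_1\le C\alpha_{\|\mathbf k\|},\qquad \|\bar e_{\mathbf k}\|_\infty\le\|\bar e_{\mathbf k}\|_p\le C\ell^\sigma,\qquad \ell^{-d}\sum_Q\mu(Q)\sum_{0<\|\mathbf k\|\le k_0}\bar e_{\mathbf k}(Q)\le Ck_0^N\ell^{\sigma-d}. \tag{6}$$

Define the real number $J>0$ by $J^\vartheta=(\tau/\Xi_a)^{1/2}\ell^{\sigma\lambda-d}$, so that

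$$J^\vartheta Y_a=\tau\ell^{\sigma\lambda-d}J^{-\vartheta}=\sqrt{\tau\Xi_a}. \tag{7}$$

Ignore the cubes of mass zero. Call a cube heavy if its rank is at most $J$, and light otherwise.

*Light cubes.* Each has mass at most $1/J$, so their masses have $\ell^{p'}$ norm at most $J^{-1/p}$. By (6),

$$\sum_{Q\text{ light}}\mu(Q)\bar e_{\mathbf k}(Q)\le C\min\big(J^{-1}\alpha_{\|\mathbf k\|},\,J^{-1/p}\ell^\sigma\big).$$

We have $\Gamma\le\ell^{-d}\sum_{\mathbf k\neq0}\bar e_{\mathbf k}$ and $1-\lambda+\lambda/p=\vartheta$. By (4) and (6), the light cubes therefore contribute at most $C\tau\ell^{\sigma\lambda-d}J^{-\vartheta}+Ck_0^N\ell^{\sigma-d}$ to $\gamma_a$.

*Heavy cubes.* Put $u^N=J^{1/p}\ell^{d-\sigma}$. For a heavy cube with rank in $[2^j,2^{j+1})$, put

$$m(Q)=m_j=\tau\big(\ell^\sigma2^{j/p'}\xi_j\big)^{\lambda-1}.$$

For $\phi\in\mathcal T(Q)$ we have $\mathrm{Var}\,\phi(X_{\mathbf i})\le C\ell^d$. Lemma 2 with $M^N=m(Q)$ thus gives

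$$\Gamma(Q)\le C\big(1+m(Q)u^{-N}\big)G(Q)+\ell^{-d}\sum_{\|\mathbf k\|^N>m(Q)}\bar e_{\mathbf k}(Q), \tag{8}$$

where $G(Q)=1+\ell^{-d}\sum_{0<\|\mathbf k\|<u}\bar e_{\mathbf k}(Q)$.

In the rest of the proof, norms are taken over the heavy cubes. By (6), $\|G\|_p\le J^{1/p}+Cu^N\ell^{\sigma-d}\le CJ^{1/p}$. By Hölder's inequality, the first term of (8) contributes at most

$$CJ^{1/p}\|\mu\|_{p'}+C\ell^{\sigma-d}\|\mu m\|_{p'} .$$

Hölder's inequality and Lemma 3 give $J^{1/p}\|\mu\|_{p'}\le J^\vartheta Y_a$. By (5),

$$\ell^{\sigma-d}\,2^{j/p'}\mu_{2^j}m_j=\tau\ell^{\sigma\lambda-d}y_j\xi_j^{\lambda-1}=\tau\Xi_a\,\omega_j^{1/p'},$$

and hence $\ell^{\sigma-d}\|\mu m\|_{p'}\le\tau\Xi_a$.

In the second term of (8), the lags $\|\mathbf k\|\le k_0$ are controlled by (6). For the other lags, the $\ell^1$ bound in (6) shows that the ranks in $[2^j,2^{j+1})$ contribute at most

$$C\ell^{-d}\mu_{2^j}\tau^{r/N}m_j^{1-r/N}=C\tau\ell^{\sigma\lambda-d}y_j\xi_j^\lambda=C\tau\Xi_a\,\omega_j .$$

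Sum over $j$ and use (7). ∎

### 5.3 Proof of Theorem 4

Write $h=h_{\mathbf n}\in(2^{-a-1},2^{-a}]$ and $\phi(v)=K((x-v)/h)$. Let $Q_b$ be the cube of $\mathcal D_b$ containing $x$. We split $\phi$ into pieces of mean zero, as in the atomic decompositions of Coifman and Weiss (1977).

Put $\bar\phi_0=0$. For $1\le b\le a$, let $\bar\phi_b$ be the mean of $\phi$ over $Q_b^*$. Set $\Phi_b=(\phi-\bar\phi_b)\mathbf 1_{Q_b^*}$.

By (A1), we have $|\bar\phi_b|\le C2^{-(a-b)d}$, and $|\phi|\le C2^{-(a-b)d}$ outside $Q_b^*$. Since $Q_{b+1}^*\subset Q_b^*$, it follows that

$$\Phi_b\in C\,\mathcal T(Q_b),\qquad \Phi_b-\Phi_{b+1}\in C2^{-(a-b)d}\,\mathcal T(Q_b)\ \ (b<a),\qquad |\phi-\Phi_0|\le C2^{-ad}. \tag{9}$$

Consider the nonnegative quadratic form

$$\mathcal V(\psi)=\frac1{\hat{\mathbf n}h^d}\mathrm{Var}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\psi(X_{\mathbf i}),$$

and let $\mathcal V_0$ be the same form for i.i.d. observations. Then $\hat{\mathbf n}h^d\,\mathrm{Var}f_{\mathbf n}(x)=\mathcal V(\phi)$ and $\hat{\mathbf n}h^dC_{\mathbf n}(x)=\mathcal V(\phi)-\mathcal V_0(\phi)$. For $\psi\in\mathcal T(Q_b)$,

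$$\mathcal V_0(\psi)\le C2^{(a-b)d},\qquad |\mathcal V(\psi)-\mathcal V_0(\psi)|\le C2^{(a-b)d}\,\Gamma(Q_b). \tag{10}$$

For any bounded $\psi$, (A5) gives $\mathcal V(\psi)\le Ch^{-d}\|\psi\|_\infty^2$.

For functions $\psi$ depending on $x$, let $\mathcal N(\psi)=(\int\mathcal V(\psi)\,\mathrm d\mu)^{1/2}$. This is a seminorm. By (9), (10) and the triangle inequality, for $0\le m\le a$,

$$\mathcal N(\phi-\Phi_{a-m})\le C\sum_{b=0}^{a-m}2^{-(a-b)d/2}(1+\gamma_b)^{1/2},\qquad \mathcal N(\phi)\le C\sum_{b=0}^{a}2^{-(a-b)d/2}(1+\gamma_b)^{1/2}. \tag{11}$$

The same bounds hold for $\mathcal V_0$, with every $\gamma_b$ replaced by zero.

**Proof of (i)** Apply Lemma 8 with $k_0=0$ and $\tau=R^{N/r}$, and then Lemma 3. This gives

$$1+\gamma_b\le C(1+\Xi_b)\le C2^{(a-b)d\vartheta}(1+\Xi_a).$$

Since $\vartheta<1$, (11) yields $\mathcal N(\phi)^2\le C(1+\Xi_a)$.

**Proof of (ii)** In both cases $\Xi_\mu$ is bounded, so $\gamma_b\le C$ for all $b$ and $\mathbf n$. By (11), $\mathcal N(\phi)\le C$ and $\mathcal N(\phi-\Phi_{a-m})\le C2^{-md/2}$. The Cauchy–Schwarz inequality then gives

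$$\int|\mathcal V(\phi)-\mathcal V(\Phi_{a-m})|\,\mathrm d\mu\le C2^{-md/2},$$

and likewise for $\mathcal V_0$. Applying (10) to $\Phi_{a-m}$, we obtain

$$\hat{\mathbf n}h^d\int|C_{\mathbf n}|\,\mathrm d\mu\le C2^{md}\gamma_{a-m}+C2^{-md/2}. \tag{12}$$

If $\Xi_b\to0$, Lemma 8 shows that $\gamma_b\to0$ uniformly in $\mathbf n$ and over $\mathcal X$. If $\Xi_b$ is bounded and $\alpha_k=o(k^{-r})$, Lemma 8 applies with any $\tau>0$ and a suitable $k_0$. Since $\sigma>d$, we again get $\gamma_b\to0$ uniformly in $\mathbf n$. Letting first $a\to\infty$ and then $m\to\infty$ in (12) proves (2).

Finally, by (A1), (A3) and Taylor's formula,

$$h^{-2}(\mathbf Ef_{\mathbf n}(x)-f(x))\to\tfrac12\Delta(x),\qquad \mathcal V_0(\phi)\to f(x)\|K\|_2^2 .$$

Both quantities are uniformly bounded and depend on the field only through $f$. Dominated convergence and (2) give the expansion of $\mathcal R_{\mathbf n}$, and (3) follows. ∎

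### 5.4 Proof of Theorem 6

Superposing rare long blocks is a classical way to build mixing counterexamples (see Bradley, 2007). Here each cube receives its own block frequency and block length, chosen to match the bounds of Lemma 8.

*Step 1: weights at one level.* Fix $a$. Since $\mu$ has compact support, $y_j>0$ implies $2^j\le C\ell^{-d}$. For these $j$, let group $j$ consist of the cubes with rank in $(2^{j-1},2^j]$, and let $\mathcal C_a$ be the union of the groups. For $Q$ in group $j$, set

$$\theta_Q=\ell^\sigma2^{-j/p}\xi_j,\qquad T_j=\ell^\sigma\Big(1+\sum_{i\le j}2^{i/p'}\xi_i\Big),\qquad b_Q=\lceil T_j^{-1/r}\rceil .$$

Then, for all integers $k\ge1$,

$$\|\theta\|_p\le\ell^\sigma,\qquad \|\theta\|_1\le C\ell^{s+d/p'},\qquad b_Q\le2\ell^{-\sigma/r},\qquad \sum_{Q:\,b_Q>k}\theta_Q\le k^{-r}. \tag{13}$$

The second bound follows from the first by Hölder's inequality. For the last, note that $b_Q>k$ implies $T_j<k^{-r}$, and that the groups $0,\dots,j$ have total weight at most $T_j$.

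We also have

$$\ell^{-d}\sum_{Q\in\mathcal C_a}\mu(Q)\,\theta_Q\,b_Q^N\ge c\,\Xi_a. \tag{14}$$

To see this, write $T_j=\ell^\sigma2^{j/p'}\tilde\xi_j$. Young's inequality gives $\|\tilde\xi\|_p\le C$. Group $j$ has at least $2^{j-1}$ cubes, each of mass at least $\mu_{2^j}$, and $b_Q^N\ge T_j^{\lambda-1}$. By (5) and Jensen's inequality, the left side of (14) is at least

$$\frac{\Xi_a}2\sum_j\omega_j\Big(\frac{\tilde\xi_j}{\xi_j}\Big)^{\lambda-1}\ge\frac{\Xi_a}2\Big(\sum_j\omega_j^{1/p'}\tilde\xi_j\Big)^{\lambda-1}\ge\frac{\Xi_a}2\,\|\tilde\xi\|_p^{\lambda-1}.$$

*Step 2: the field.* By (A6), there is $a_*$ such that $f$ is bounded away from zero on the union of all the cubes of $\mathcal C_a$, $a\ge a_*$. Take a finite or infinite set $\mathcal A$ of levels $a\ge a_*$, and positive numbers $\varepsilon_a$ with $\sum_{a\in\mathcal A}\varepsilon_a\le\varepsilon\le1$. The constants below do not depend on $\mathcal A$ or $(\varepsilon_a)$, and $\varepsilon$ will be a small fixed number.

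For $Q\in\mathcal C_a$, $a\in\mathcal A$, put $w_Q=\varepsilon_a\theta_Q$. Let $\pi_Q$ be the rescaled copy on $Q$ of a fixed smooth density supported inside the unit cube. Fix also a smooth compactly supported density $\chi$ and $c_0\in(0,1]$ with $c_0\chi\le f/2$.

By scaling, $\|\pi_Q\|_{s,p}\le C\ell^{-s-d/p'}$. So (13) gives

$$\Theta:=\sum_Qw_Q\le C\varepsilon,\qquad \sum_Qw_Q\|\pi_Q\|_{s,p}\le C\varepsilon,\qquad \sum_Qw_Q\pi_Q\le C\delta, \tag{15}$$

where $\delta=\sum_{a\in\mathcal A}\varepsilon_a2^{-a(\sigma-d)}\le\varepsilon$. We take $\varepsilon$ so small that $\sum w_Q\pi_Q\le f/2$ and $\Theta\le K_0/(10\|K\|_\infty)$.

For each $Q$ and each $\mathbf z\in\mathbb Z^N$, consider the box $\mathbf z+\{0,\dots,b_Q-1\}^N$, said to be of type $Q$. Switch these boxes on independently, with probability $w_Q/b_Q^N$, and denote the indicators by $\zeta=(\zeta_{Q,\mathbf z})$. The mean number of active boxes of type $Q$ containing a given site is $w_Q$.

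Let $\eta_Q(\mathbf i)=1$ if exactly one active box contains $\mathbf i$ and this box has type $Q$. Otherwise let $\eta_Q(\mathbf i)=0$. Define

$$\rho_{\mathbf i}=f+c_0\sum_Q\big(\eta_Q(\mathbf i)-\mathbf E\eta_Q(\mathbf i)\big)(\pi_Q-\chi).$$

We have $\sum_Q\eta_Q(\mathbf i)\le1$ and $\mathbf E\eta_Q(\mathbf i)\le w_Q$. Hence $\rho_{\mathbf i}\ge f-c_0\chi-\sum w_Q\pi_Q\ge0$, and $\rho_{\mathbf i}$ is a probability density.

Given $\zeta$, draw the $X_{\mathbf i}$ independently with densities $\rho_{\mathbf i}$, using one auxiliary uniform variable per site. The resulting field is strictly stationary and has marginal density $f$.

*Step 3: condition (A4).* For $\mathbf i\ne\mathbf j$,

$$g_{\mathbf i\mathbf j}=c_0^2\sum_{Q,Q'}c_{QQ'}\,(\pi_Q-\chi)\otimes(\pi_{Q'}-\chi),\qquad c_{QQ'}=\mathrm{Cov}(\eta_Q(\mathbf i),\eta_{Q'}(\mathbf j)).$$

Clearly $|c_{QQ}|\le w_Q$. The variable $\eta_Q(\mathbf i)$ is at most the number of active boxes of type $Q$ containing $\mathbf i$, and these numbers are independent for different types. Hence $|c_{QQ'}|\le w_Qw_{Q'}$ for $Q\ne Q'$.

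We have $\|F\otimes F'\|_{s,p}\le\|F\|_{s,p}\|F'\|_{s,p}$. By (15), all the terms other than $\sum_Qc_{QQ}\pi_Q\otimes\pi_Q$ therefore have total norm at most $C\varepsilon$.

Within one level, the functions $\pi_Q\otimes\pi_Q$ have disjoint supports and norms at most $C\ell^{-\sigma}$. For a fixed shift, at most two of their increments are nonzero at any point. Consequently,

$$\Big\|\sum_{Q\in\mathcal C_a}c_{QQ}\,\pi_Q\otimes\pi_Q\Big\|_{s,p}\le C\ell^{-\sigma}\varepsilon_a\|\theta\|_p\le C\varepsilon_a .$$

Thus $\|g_{\mathbf i\mathbf j}\|_{s,p}\le C\varepsilon\le L$ if $\varepsilon$ is small enough.

*Step 4: condition (A5).* Let $S=\{\mathbf i\}$ and $S'=\{\mathbf j:\|\mathbf j-\mathbf i\|\ge k\}$. When $N=1$, we may instead take the half-lines $S=(-\infty,i]$ and $S'=[i+k,\infty)$.

A box that meets both sets contains $\mathbf i$ and has side greater than $k$. So the probability that some such box is active is at most $\sum_{b_Q>k}w_Q$. Switching off all these boxes makes the restrictions of the field to $S$ and $S'$ independent.

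The $\beta$-coefficient is the total variation distance between the joint law and the product of the marginal laws. By this coupling and (13), it is at most

$$3\sum_{Q:\,b_Q>k}w_Q\le3k^{-r}\sum_{a\in\mathcal A}\varepsilon_a\mathbf 1\{k<2^{1+a\sigma/r}\}.$$

This is $o(k^{-r})$, and it is at most $Rk^{-r}$ for small $\varepsilon$. Since $\alpha\le\beta$, the field belongs to $\mathcal X$. The number $\varepsilon$ is now fixed.

*Step 5: the variance.* Let $\phi(v)=K((x-v)/h)$ and $H=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\int\phi\rho_{\mathbf i}$. Conditioning on $\zeta$ gives

$$\hat{\mathbf n}h^dC_{\mathbf n}(x)=\frac{\mathrm{Var}H}{\hat{\mathbf n}h^d}-\frac1{h^d}\mathrm{Var}\int\phi\rho_{\mathbf 0}. \tag{16}$$

At most one $\eta_Q(\mathbf 0)$ is nonzero, so (15) yields

$$\mathrm{Var}\int\phi\rho_{\mathbf 0}\le2\int\phi^2\sum_Qw_Q\pi_Q+2\Theta\Big(\int\phi\chi\Big)^2\le Ch^d(\delta+h^d). \tag{17}$$

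Choose an integer $a_0\ge0$ with $2^{-a_0}\le u_0/2$. For $h=h_{\mathbf n}\in(2^{-a'-1},2^{-a'}]$, put $a(\mathbf n)=a'+a_0$. Suppose that $a=a(\mathbf n)$ belongs to $\mathcal A$, and let $x\in Q\in\mathcal C_a$. Then $\ell\asymp h$ and $\phi\ge K_0$ on $Q$. For large $\mathbf n$ we have $\int\phi(\pi_Q-\chi)\ge K_0/2$. By (13) and (A7), we also have $b_Q\le\min_kn_k/2$.

At least $2^{-N}\hat{\mathbf n}$ boxes of type $Q$ therefore lie inside $\mathcal I_{\mathbf n}$. Consider the effect of switching one of them on, and let $\mathbf i$ be one of its sites. With probability at least $1-\Theta$, no other active box contains $\mathbf i$, and then $\int\phi\rho_{\mathbf i}$ increases by at least $c_0K_0/2$. Otherwise it decreases by at most $2c_0\|K\|_\infty$. Sites outside the box are unaffected. By the choice of $\Theta$,

$$\mathbf E(H\mid\zeta_{Q,\mathbf z}=1)-\mathbf E(H\mid\zeta_{Q,\mathbf z}=0)\ge c_0K_0b_Q^N/4 .$$

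Bessel's inequality for the orthogonal variables $\zeta_{Q,\mathbf z}-\mathbf E\zeta_{Q,\mathbf z}$ now gives

$$\mathrm{Var}H\ge c\,\hat{\mathbf n}\,\frac{w_Q}{b_Q^N}\,b_Q^{2N}=c\,\hat{\mathbf n}\,\varepsilon_a\theta_Qb_Q^N .$$

For $x$ outside the cubes of $\mathcal C_a$, we use $\mathrm{Var}H\ge0$. Lemma 3 gives $\Xi_{a(\mathbf n)}\ge c\,\Xi_\mu(h)$. Integrating (16), and using (14) and (17), we obtain

$$\hat{\mathbf n}h^d\int C_{\mathbf n}\,\mathrm d\mu\ge c\,\varepsilon_{a(\mathbf n)}\,\Xi_\mu(h)-C(\delta+h^d). \tag{18}$$

**Proof of (i)** Take $\mathcal A=\{a(\mathbf n)\}$ and $\varepsilon_{a(\mathbf n)}=\varepsilon$. Then $\delta\to0$ because $\sigma>d$, and (18) is the claim.

**Proof of (ii)** Choose a subsequence $(\mathbf n_\nu)_{\nu\ge1}$ such that $\Xi_\mu(h_{\mathbf n_\nu})\ge4^\nu$ and the levels $a(\mathbf n_\nu)$ are distinct and at least $a_*$. Let $\mathcal A$ consist of these levels, with $\varepsilon_{a(\mathbf n_\nu)}=2^{-\nu}\varepsilon$. The right side of (18) tends to infinity along this subsequence. ∎

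### 5.5 Proof of Corollary 7

For i.i.d. observations, the integrated variance is asymptotic to $\|K\|_2^2\int f\,\mathrm d\mu/(\hat{\mathbf n}h_{\mathbf n}^d)$, and $\int f\,\mathrm d\mu>0$. Together with Theorems 4(i) and 6(i), this gives (i).

In (ii), sufficiency is Theorem 4(ii). For necessity, take $\mathbf n=(n,\dots,n)$ and $h_{\mathbf n}=n^{-\eta}$, with $\eta>0$ small enough for (A7). These bandwidths visit every interval $(2^{-a-1},2^{-a}]$ with $a$ large. The two parts of Theorem 6 then give the two necessity statements.

In (iii), the bandwidths again visit all these intervals, and (A7) is equivalent to $\sigma N<(d+4)r$. This inequality holds for $d\le3$, since then $\sigma\le2d+1\le d+4$. The risk $\mathcal R_{\mathbf n}$ differs from its i.i.d. value by exactly $\int C_{\mathbf n}\,\mathrm d\mu$, and $\hat{\mathbf n}h_{\mathbf n}^d\asymp\hat{\mathbf n}^{4/(d+4)}$. The claims now follow from Theorems 4 and 6. ∎
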